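# Prudence: Optimal Packet Loss for Drop-Tail Buffer Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Buffer sharing algorithms are deployed to prevent packet loss, but they are analyzed by their throughput. When congestion is rare, a throughput guarantee says almost nothing about loss. Even Longest Queue Drop (LQD), the push-out algorithm that prediction-augmented switches imitate, can lose unboundedly more packets than necessary.

We determine the optimal competitive ratio for packet loss in drop-tail switches. Consider $N$ ports, a clairvoyant algorithm with buffer $B\ge N$, and an online drop-tail algorithm with buffer $sB$. The optimal ratio is $\Theta(N\log(2B/N))$ for $s=1$ and $\Theta(N^{1/\lfloor s\rfloor})$ for every fixed $s>1$. A constant ratio needs exactly $s=\Theta(\log N)$, whereas with push-out any fixed $s>1$ suffices. Our algorithm, Prudence, is deterministic, and our lower bounds hold against randomization. The same ratio is the optimal cost of a wrong drop prediction. This yields an algorithm that is exactly optimal under perfect predictions and has optimal robustness and smoothness for loss, up to constant factors. We also quantify how far into the future a switch must see before lookahead helps.

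## 1 Introduction

The ports of a datacenter switch share one small buffer. A *push-out* algorithm may evict a stored packet. A *drop-tail* algorithm, the kind that most hardware supports, can only refuse a packet on arrival. Addanki, Pacut and Schmid [1] observed that knowledge of the future removes this difference. Their drop-tail algorithm Credence follows LQD with the help of an oracle that predicts LQD's drops.

The motivation for Credence is to reduce packet drops. Its guarantees, like earlier guarantees for shared buffers, concern transmitted packets. The two objectives have the same optimal solutions, but their competitive ratios mean very different things. If the optimum loses one packet in a million, a 1.7-competitive algorithm is still allowed to lose 40% of the traffic.

We therefore ask: *how many more packets than the optimum must a drop-tail switch lose, and how much memory or foresight does it need to make up for the lack of push-out?* Table 1 gives the answer for memory. It is a staircase. A buffer of $1.99B$ has a ratio of order $N$, a buffer of $2B$ has order $\sqrt N$, and the exponent next improves at $3B$.

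| Algorithm | Buffer | Loss ratio |
|---|---|---|
| LQD (push-out), Complete Sharing | from $B$ to $(N-1)(B-2N)$ | unbounded |
| Flush (push-out) | $(1+\varepsilon)B$ | at most $1+1/\varepsilon$ |
| **Best drop-tail** | $B$ | $\Theta(N\log(2B/N))$ |
| **Best drop-tail** | $sB$, fixed $s>1$ | $\Theta(N^{1/\lfloor s\rfloor})$ |
| **Best drop-tail** | $\Theta_\varepsilon(B\log N)$, necessary and sufficient | $1+\varepsilon$ |

*Table 1: Loss relative to a clairvoyant algorithm with buffer $B$.*

Our contributions are:

- Matching upper and lower bounds on the loss ratio for every fixed $s\ge1$ (Theorem 1), and on the memory needed for a given ratio (Theorem 2).
- A conversion of any online push-out algorithm into a drop-tail algorithm with almost the same loss. It uses a logarithmic factor more memory and no predictions (Lemma 4).
- Asymptotically optimal loss guarantees with drop predictions and with lookahead (Theorems 3 and 4). These address, for loss, two questions raised in [1, §6].

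## 2 Motivation

We describe the model (§2.1), show what throughput analysis misses (§2.2), and identify the obstacles specific to drop-tail buffers (§2.3).

### 2.1 Packet Loss from an Online Perspective

**Buffer model:** We use the model of [1]. Time is slotted. In each slot at most $N$ unit packets arrive, one at a time, each for one of $N$ FIFO queues. Then every nonempty queue transmits one packet. We assume $B\ge N\ge4$ throughout.

**Objective:** We write $\mathrm{ALG}(\sigma)$ for the number of packets that ALG *loses* on a finite arrival sequence $\sigma$. $\mathrm{OPT}(\sigma)$ is the least possible loss with buffer $B$.

**Loss ratio:** ALG has loss ratio $c$ if $\mathbb E[\mathrm{ALG}(\sigma)]\le c\cdot\mathrm{OPT}(\sigma)+c_0$ for all $\sigma$, where $c_0$ does not depend on $\sigma$. The ratio is *strict* if $c_0=0$. For $s\ge1$, let $\rho(s)$ be the infimum of the loss ratios of randomized online drop-tail algorithms with buffer $\lfloor sB\rfloor$, against an oblivious adversary.

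### 2.2 Drawbacks of Throughput Guarantees

A queue that receives one packet per slot keeps its backlog forever. The optimum discards this backlog once and reuses the space. LQD keeps it if the queue is short, and pays for it at every later burst.

**Observation 1.** *With any buffer size $M$ such that $B\le M\le(N-1)(B-2N)$, LQD and Complete Sharing have no finite loss ratio.*

Imitating LQD perfectly therefore gives no loss guarantee. With push-out there is a simple remedy, which we borrow from Flush-When-Full paging [11, 16]. The algorithm $\mathrm{Flush}(b)$ has buffer $B+b$. It accepts every packet that fits. When a packet does not fit, it discards that packet and the entire buffer.

**Lemma 1.** *$\mathrm{Flush}(b)$ has strict loss ratio $1+B/(b+1)$.*

■ ***Takeaway.*** *With push-out, a little spare memory gives a constant loss ratio.*

### 2.3 Why Drop-Tail Is Harder

A competitive algorithm must accept most of a burst of size $B$, since the optimum may lose nothing. A drop-tail algorithm is then committed until the burst drains. Meanwhile the adversary can send many bursts that are spread over more ports and drain faster. Nesting this construction ties up one buffer's worth of memory per level.

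We say that an algorithm has *lookahead* $W$ if in slot $t$ it knows all arrivals up to slot $t+W$.

**Lemma 2.** *Let $L,r\ge1$ be integers and $0<\alpha\le1/5$. Suppose that*
$$(L+1)(1-5\alpha)\ge s,\qquad r^L\le\alpha N/2,\qquad Wr^{L-1}\le\alpha B.$$
*Then every randomized drop-tail algorithm with buffer $sB$ and lookahead $W\ge0$ has loss ratio at least $\alpha^2r/2-1$.*

With equal buffers, a single surplus packet in a long queue causes overflows at every time scale.

**Lemma 3.** $\rho(1)=\Omega(N\log(2B/N))$.

Appendices A and B contain the proofs for this section.

■ ***Takeaway.*** *The cost of accepting a packet by mistake depends on how many shorter-lived packets it displaces.*

## 3 Loss-Competitive Buffer Sharing

We give an overview (§3.1), define Prudence (§3.2), state its guarantees (§3.3), and discuss its practicality (§3.4).

### 3.1 Overview

**Pools separate time scales:** As in Credence, we simulate a push-out algorithm with counters. We place packets whose waiting times are within a factor $r$ in a common pool. A packet accepted by mistake then displaces only about $r$ others.

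**Sentinels handle a tight buffer:** When there is little spare memory, each overflow starts a sparse series of early drops. These are placed so that another overflow can happen only if the optimum has lost more packets.

**Prudence combines the two:** Pools alone need slightly more than $LB$ memory for ratio $O(N^{1/L})$. Prudence follows them until its buffer of size $LB$ is full. It then runs sentinels in the space released by the draining packets.

### 3.2 Prudence

**Tickets:** Let $P$ be an online push-out algorithm with buffer $M$. Packets are identical, so we may assume that $P$ evicts from the tails of queues.

A *ticket* is a pair $(i,\tau)$ of a port and a slot. It expires at the end of slot $\tau$. When $P$ accepts a packet in slot $t$ into position $x\ge1$ of queue $i$, it *issues* the ticket $(i,t+x-1)$ with *length* $x$. The ticket is *reserved* while that packet stays in $P$'s buffer. After a push-out, the same ticket may be issued again.

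Fix integers $L,K\ge1$ and $r\ge2$, and set
$$h_L=\lfloor M/r^L\rfloor+1,\qquad h_j=r^{L-j}h_L\quad(0\le j\le L).$$
Note that $h_0>M$. An issue of length $x$ is *short* if $x<h_L$. It has *class* $j$ if $h_j\le x<h_{j-1}$.

> **Algorithm 1: $\mathrm{Pools}(P,L,r,K)$.** Pass each arriving packet to the simulation of $P$, then apply the first rule that fits.
>
> 1. If $P$ issues no ticket, or one that is already held, drop the packet.
> 2. If the issue is short, hold the ticket and accept the packet.
> 3. If the issue has class $j$ and pool $j$ has fewer than $KM$ tickets, hold the ticket in pool $j$ and accept the packet.
> 4. Otherwise drop the packet.
>
> A held ticket stays where it is until it expires.

**Sentinels:** The second component has integer parameters $H\ge1$ and $1\le b\le B$. Its buffer size is $S=B+b-1$. Let $\gamma=\min\{1,B/(NH)\}$.

Port $i$ has a queue length $q_i$ and a *debt* $d_i$, initially zero. A *sentinel* has a birth slot $u$ and a *reach* $a$, initially zero. It lives until the end of slot $u+H$.

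> **Algorithm 2: $\mathrm{Sentinel}(H,b)$.** For a packet arriving at port $i$ in slot $t$, let $\tau=t+q_i$ be the slot in which it would depart. Apply the first rule that fits.
>
> 1. If $q_i\ge H$, drop the packet.
> 2. If $d_i>0$, drop the packet and decrease $d_i$ by one.
> 3. If a living sentinel has $\tau-u+1>(1+\gamma)a$, drop the packet. Choose one such sentinel, set its reach to $\tau-u+1$, and post it at port $i$.
> 4. If the buffer is full, drop the packet and raise an *alarm*: create $b$ sentinels, and set $d_j\leftarrow\min\{q_j,d_j+b\}$ for all ports $j$.
> 5. Otherwise accept the packet.
>
> After each departure phase, set $d_j\leftarrow\min\{d_j,q_j\}$ for all $j$.

**Buffers below $2B$:** For $s=1$, Prudence is $\mathrm{Sentinel}(B,1)$. For $1<s<2$, it is $\mathrm{Sentinel}(B,\lceil(s-1)B\rceil)$.

**Larger buffers:** For $s\ge2$, let $L=\lfloor s\rfloor$. Let $r$ be the smallest power of 4 that is at least $\max\{N^{1/L},8L\}$. Prudence simulates
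$$A=\mathrm{Pools}\big(\mathrm{Flush}(\lfloor B/r\rfloor),L,r,1\big)$$
on the whole input. Write $h=h_{L-1}$ and $H=h_{L-2}=rh$.

Normally Prudence copies the decisions of $A$. Suppose that in slot $t_0$ it stores $LB$ packets and $A$ accepts another. Prudence drops that packet and enters an *emergency* until the end of slot $t_0+H-1$. Slot $t_0+\ell$ has *age* $\ell$. Let $\bar q_i$ be the queue lengths at the start of the emergency. Let $k_0\ge1$ be the largest integer with $4^{k_0}\le r/(2L)$.

- At ages below $H/4^{k_0}$, Prudence drops all arrivals.
- For $k=k_0,\dots,1$, *stage $k$* consists of the ages in $[H/4^k,H/4^{k-1})$. In this stage Prudence simulates a fresh copy of $\mathrm{Sentinel}(H_k,b_k)$, where
$$H_k=h/2^k,\qquad b_k=\lceil B/(2\cdot4^k)\rceil.$$
Arrivals in the last $H_k$ slots of the stage are dropped and not shown to the copy, so the copy ends empty.
- Let $z_i$ be the queue lengths of the copy. Prudence accepts a packet exactly when the copy's decision increases $\max\{(\bar q_i-\ell)^+,z_i\}$. Its own queue length thus equals this maximum.

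### 3.3 Properties of Prudence

We state the guarantees here and prove them in Appendix C. The first one converts push-out into drop-tail.

**Lemma 4.** *$\mathrm{Pools}(P,L,r,K)$ stores at most $(KL+N/r^L)M$ packets and loses at most $\big(1+\frac{r+1}{K}\big)P(\sigma)$.*

For example, take $r=2$, $L=\lceil\log_2N\rceil$ and $K=\lceil3/\varepsilon\rceil$. A drop-tail buffer of size $O(\varepsilon^{-1}M\log N)$ then loses at most $1+\varepsilon$ times as much as $P$.

The next lemma rests on the fact that each alarm certifies $b$ further losses of the optimum.

**Lemma 5.** *If the arrivals of $\sigma$ span at most $\Delta$ slots, then $\mathrm{Sentinel}(H,b)$ loses at most*
$$\big(1+\min\{N+1,\,2B/b\}+\lambda\big)\,\mathrm{OPT}(\sigma)+C$$
*packets, where*
$$\lambda=\gamma^{-1}\min\{3\ln(1+2\gamma H),\ 2+2\ln(2B/b)\}$$
*and $C=B\lceil\Delta/H\rceil$. If $H\ge B$, the bound holds with $C=0$.*

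An emergency costs $O(LrB)$ packets beyond what Lemma 5 charges to the optimum. We show that there are only $O(\mathrm{OPT}/B)$ emergencies.

**Lemma 6.** *For $s\ge2$ and $L=\lfloor s\rfloor$, Prudence stores at most $LB$ packets and has strict loss ratio $O(L^2+LN^{1/L})$.*

Together with the lower bounds of §2.3, these lemmas give our main result.

**Theorem 1.** *For $B\ge N\ge4$,*
$$\rho(1)=\Theta\big(N\log(2B/N)\big),\qquad \rho(s)=\Theta\big(N^{1/\lfloor s\rfloor}\big)\quad\text{for every fixed }s>1.$$
*The hidden constants depend only on $s$. Prudence attains these bounds deterministically and strictly.*

The lemmas also apply when $s$ grows with $N$.

**Theorem 2.** *For $2\le c\le N$, the smallest drop-tail buffer that admits loss ratio $c$ has size $\Theta(B\log N/\log c)$. For $0<\varepsilon\le1$, a buffer of size $O(\varepsilon^{-2}B\log N)$ admits strict loss ratio $1+\varepsilon$.*

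### 3.4 Practicality of Prudence

Prudence uses ordinary FIFO queues and never removes a stored packet. All flushing happens in simulated counters. Tickets and sentinels do need extra state, and we have not implemented them. We have also not optimized constants, so our bounds describe scaling and are not estimates for a particular chip. The lower bounds apply however much computation the switch performs.

## 4 Predictions and Lookahead

**Drop predictions:** As in [1], an oracle predicts for each arriving packet whether a reference algorithm with buffer $B$ will lose it. Let FP and FN be the numbers of false positives and false negatives. The loss ratio turns out to be the cost of a wrong prediction.

**Theorem 3.** *Fix $s\ge1$, and let $c=O(\rho(s))$ be the strict loss ratio of Prudence. The following statements concern drop-tail algorithms with buffer $sB$.*

1. *For any reference $R$, such as LQD, there is an algorithm that loses at most $R(\sigma)+\mathrm{FP}+c\cdot\mathrm{FN}$.*
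2. *If the reference is an optimal solution, there is an algorithm that loses at most*
$$\min\big\{\mathrm{OPT}(\sigma)+c\,(\mathrm{FP}+\mathrm{FN}),\ \ (c+1)\,\mathrm{OPT}(\sigma)+B\big\}.$$
3. *In either bound of part 2, $c$ cannot be replaced by a number below $\rho(s)-1$.*

Thus exact consistency is compatible with asymptotically optimal robustness and smoothness for loss. Addanki et al. asked whether consistency and robustness must be traded off for throughput. Theorem 3 answers the corresponding question for loss, allowing an additive $B$.

**Arrival predictions:** They also proposed predicting the arrivals in a small window of the future. Even perfect predictions of this kind help only if the window is large.

**Theorem 4.** *Fix a non-integer $s>2$ and let $L=\lfloor s\rfloor$. With lookahead $W\ge1$, the optimal drop-tail loss ratio is*
$$\Theta\Big(1+\min\big\{N^{1/L},\,(B/W)^{1/(L-1)}\big\}\Big).$$
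*The lower bound also holds for integers $s\ge2$. For fixed $1<s<2$, the optimal ratio remains $\Theta(N)$ for all $W\le(2-s)B/10$.*

Appendix D proves both theorems.

## 5 Related Work

Competitive analysis of shared buffers began with Hahne, Kesselman and Mansour [10], who showed that LQD is 2-competitive for throughput. After improvements in [4, 7], Davydow and Nikolenko [8] place its ratio between 1.469 and 1.684. Bochkov et al. [7] give an optimal offline algorithm. For drop-tail throughput, Kesselman and Mansour [13] prove an upper bound of $\ln N+2$ (see also [2]) and a lower bound of $\Omega(\log N/\log\log N)$. Bursts at geometrically spaced scales go back to their work. Lemma 2 arranges such bursts in a tree, which amortizes the optimum's own losses. Occamy [15] studies hardware support for push-out.

Kesselman and Mansour [12] study loss for differentiated services. They find that competitive analysis gives only trivial bounds there, and allow an additive term proportional to the delivered value. Minimizing rejections has been studied for preemptive admission control [3, 6]. We know of no earlier bounded loss ratio for drop-tail buffer sharing.

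Several of our ingredients have precedents. Comparing against a smaller memory is due to Sleator and Tarjan [16]. Geometric classification of requests is standard in call control [5]. Following a simulated push-out algorithm comes from [1]. Early drops and the removal of standing queues are the ideas behind RED [9] and CoDel [14].

## 6 Future Research Directions

**Systems:** Pools needs a record of its tickets. It would be useful to know whether a rule with a few counters per port has the same guarantee, and how such a rule interacts with congestion control. Our analysis assumes that arrivals do not react to drops.

**Theory:** We have not determined the shape of $\rho(s)$ as $s$ approaches an integer from below. The best dependence on $\varepsilon$ in Theorem 2 and a matching upper bound for integer $s$ in Theorem 4 are also open.

## 7 Conclusion

We determined, up to constant factors, how many packets a drop-tail shared buffer must lose. The exponent of the loss ratio improves only at whole multiples of the benchmark's buffer, and push-out is worth a factor $\Theta(\log N)$ in memory. The same ratio determines what a wrong drop prediction costs.

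## A Model and Basic Facts

An *unbounded switch* starts empty and accepts everything. A set of packets is *feasible* if an unbounded switch fed with that set never stores more than $B$ packets.

Deleting one packet from the input of an unbounded switch lowers its occupancy at any moment by zero or one. This follows by induction over arrivals and departures, and it has two consequences.

- **(F1)** Subsets of feasible sets are feasible. Hence $\sum_k\mathrm{OPT}(\sigma_k)\le\mathrm{OPT}(\sigma)$ for disjoint subsequences $\sigma_k$ of $\sigma$.
- **(F2)** If a subsequence drives an unbounded switch to occupancy $B+x$, then every feasible set omits at least $x$ of its packets.

The packets transmitted by any algorithm with buffer $B$ form a feasible set, since an unbounded switch fed with only these packets is never behind in transmitting them. We may therefore take OPT to be drop-tail. We denote its queue lengths by $o_i$.

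Every loss ratio is at least 1. To see this, send two packets per slot to one port for a long time.

**Proof of Observation 1.** Let $k=N-2$. Each of $k$ *standing* ports receives one packet at the start of every slot. Using one extra packet per slot, raise each standing queue to length $x=\lceil M/(N-1)\rceil-1$, measured after arrivals. Then repeat the following burst on another port: send two packets per slot until an unbounded queue would have length $B-k$, and wait until it would be empty.

The standing arrivals always fit, because the preceding departure phase freed $k$ cells. Whenever a burst packet meets a full buffer, its queue has length $M-kx>x$ and is the unique longest queue. So neither algorithm ever shortens a standing queue. The burst queue is thus limited to
$$M-kx\le M/(N-1)+k<B-k,$$
and every burst loses a packet. OPT drops only the initial extra packets. ∎

**Proof of Lemma 1.** Split the arrivals into *phases*, each ending with a packet that causes a flush. A completed phase costs Flush exactly $B+b+1$ packets. By (F2), OPT drops at least $b+1$ packets of that phase. An unfinished phase costs Flush nothing. ∎

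## B Lower Bounds

Both adversaries use only the distribution of the algorithm's behavior on the input built so far. They are therefore oblivious.

**Proof of Lemma 2.** Let $m=\lfloor\alpha r/2\rfloor$. We may assume $m\ge2$, since otherwise the claimed bound is negative.

For $j=0,\dots,L$, assign $r^j$ separate ports to *level $j$*. This takes at most $2r^L\le N$ ports. A level-$j$ burst sends $n_j=\lfloor B/r^j\rfloor$ packets to each of these ports within $w=\lceil B/N\rceil$ slots. It has between $(1-\alpha)B$ and $B$ packets.

A level-$j$ *episode* lasts $2n_j$ slots and starts with a level-$j$ burst. If $j<L$, then $W$ idle slots follow. These fix the distribution of the algorithm's decisions on the burst. If $j<L$ and the expected loss on the burst is below $\alpha B$, we then run $m$ consecutive level-$(j+1)$ episodes, called its children. All remaining slots are idle.

The hypotheses give $w\le2B/N\le\alpha B/r^j$ for $j\le L$. For $j<L$ they also give $W\le\alpha B/r^j$ and $2mn_{j+1}\le\alpha B/r^j$. So the burst and the children fit within the first $3\alpha B/r^j\le n_j$ slots of the episode. In this period the level-$j$ ports transmit at most $3\alpha B$ packets.

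We claim that every childless episode has expected loss at least $\alpha B$. For levels $j<L$ this holds by construction. Suppose that it fails for a level-$L$ episode, and consider the end of its burst. This burst and the bursts of its $L$ ancestors each have more than $(1-5\alpha)B$ packets in the buffer in expectation. The total exceeds $sB$, a contradiction.

Run one level-0 episode, and let $I$ be the number of episodes that have children. There are $(m-1)I+1$ childless episodes. They are disjoint in time, and each of their bursts drains within its episode, because $w+n_j\le2n_j$. These bursts together form a feasible set, so $\mathrm{OPT}\le BI$. Hence
$$\mathbb E[\mathrm{ALG}]\ge\alpha(m-1)\,\mathrm{OPT}+\alpha B.$$
Repeating the construction overcomes any additive constant. Finally, $\alpha(m-1)\ge\alpha^2r/2-1$. ∎

**Proof of Lemma 3.** Let $k=\lfloor N/2\rfloor\ge2$ and $n=\lfloor\frac{k-1}{2}\ln(B/k)\rfloor$. We describe the input in terms of an unbounded switch.

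Send two packets per slot to port 0 until its queue has length $B$, and call the last of these slots 0. If the algorithm has dropped a packet with probability at least $1/2$, stop. In this case OPT loses nothing.

Otherwise play $n$ consecutive rounds, starting in slot 1. In a round, send two packets per slot to each of $k$ other ports. Stop at the packet that brings the total occupancy to $B+1$. The round ends when these $k$ queues are empty.

Port 0 stores $B-t$ packets in slot $t\le B$. In a round that starts in slot $t$, the arrivals therefore stop in its $a$-th slot, where $a\ge1$ is least with $k(a+1)\ge t+a$. Thus $a\le1+t/(k-1)$, and the round lasts at most $2a$ slots. The next round starts in a slot $t'$ with
$$t'+k-1\le\Big(1+\frac2{k-1}\Big)(t+k-1).$$
By the choice of $n$, all rounds end before slot $B$.

OPT drops only the last packet of port 0. With probability above $1/2$ the algorithm has accepted all packets of port 0. It must then drop a packet in every round, so its expected loss is at least $n/2$.

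For $c<n/2$, both cases increase $\mathbb E[\mathrm{ALG}]-c\cdot\mathrm{OPT}$ by at least $\min\{1/2,\,n/2-c\}$. We wait $B$ slots and repeat. Thus $\rho(1)\ge\max\{1,n/2\}=\Omega(N\log(2B/N))$. ∎

**Remark.** On the sequence with $n\ge1$ rounds, LQD loses exactly one packet. An oracle that never predicts a drop thus makes exactly one error. Theorem 2 of [1] (arXiv version) would imply that their algorithm FollowLQD loses at most $N$ packets here. But FollowLQD accepts all packets of port 0, so it loses at least $n$, and $n>N$ when $B/N$ is large. That closed-form estimate of the error function therefore does not hold for all $B$. The example does not contradict Theorem 1 of [1], which uses the error function itself.

## C Analysis of Prudence

### C.1 Pools

**Proof of Lemma 4.**

*Memory.* Each queue length is at most the number of held tickets of its port. Indeed, an acceptance increases both numbers by one. A departure phase removes a packet from each nonempty queue and expires at most one ticket per port. A port has at most $h_L-1\le M/r^L$ tickets held through short issues, and the pools hold at most $KLM$ tickets in total.

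*Loss.* Call $(i,\tau)$ *used* if $P$ transmits from port $i$ in slot $\tau$. A used ticket stays reserved from its last issue until it expires. Call a used ticket *missed* if it is never held. Pools accepts one packet for each ticket that it ever holds, so
$$\mathrm{Pools}(\sigma)\le P(\sigma)+\#\text{missed}.\tag{1}$$

The last issue of a missed ticket has some class $j$ and finds pool $j$ full. Fix $j$ and divide time into windows of $h_j$ slots. Suppose that a window contains $x\ge1$ such last issues of class $j$, and consider the moment of the latest one. All $x$ issues have length at least $h_j$. Therefore:

> $(\ast)$ At this moment pool $j$ is full, and the $x$ missed tickets are unexpired, reserved and not held.

At most $M$ tickets are reserved at once. So $x\le M$, and pool $j$ contains at least $KM-(M-x)\ge Kx$ unreserved tickets.

A held ticket is unreserved only if $P$ has pushed out a packet with that ticket. Hence at most $P(\sigma)$ distinct tickets are ever held and unreserved. Each belongs to at most one pool $j$ and stays there for fewer than $rh_j$ slots, which meet at most $r+1$ windows. Summing over all classes and windows gives $K\cdot\#\text{missed}\le(r+1)P(\sigma)$. Now apply (1). ∎

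### C.2 Sentinel

A living sentinel is *on duty* in slot $t$ if $u+a-1\ge t$. This means that the last packet it dropped would not yet have departed.

**Claim 1.** *When a packet triggers an alarm, all living sentinels from earlier alarms are on duty.*

*Proof.* Let packet $p$ trigger an alarm in slot $t$. Suppose that a living sentinel has $a\le\ell$, where $\ell=t-u\le H$.

Its reach never decreases. So $p$, and every packet accepted since the sentinel's birth, passed rule 3 with $\tau-u+1\le(1+\gamma)\ell$. Those that have not departed satisfy $t\le\tau\le t-1+\gamma\ell$. Packets of one port have distinct values of $\tau$. There are thus at most $N\gamma\ell\le B\ell/H$ such packets, including $p$.

At the sentinel's birth the buffer held $S$ packets, in queues of length at most $H$. After $\ell$ departure phases, at most $S(1-\ell/H)$ of them remain. The buffer and $p$ together therefore contain at most $S(1-\ell/H)+B\ell/H\le S$ packets. But an alarm requires $S+1$. ∎

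**Claim 2.** *There are at most $\mathrm{OPT}(\sigma)/b$ alarms.*

*Proof.* Let OPT decide on each packet first. Whenever it drops a packet at port $i$, place a token at $i$. We show by induction that we can spend $b$ tokens at every alarm.

Let $f_i$ be the number of unspent tokens at port $i$. As long as all alarms have been paid for,
$$q_i-d_i\le o_i+f_i.\tag{2}$$
Indeed, an arrival at $i$ raises the right side by one and the left side by at most one. A departure phase changes the left side from $v$ to $(v-1)^+$ and lowers the right side by at most one. An alarm changes the left side from $v$ to $(v-b)^+$ and lowers the right side by at most $b$. The right side is never negative.

Now let a packet $p$ trigger an alarm in slot $t$. Consider the period from the start of slot $t-H$ to this moment, adding idle slots before the input if necessary. During this period, define:

- $y_i$ as $o_i+f_i$ plus the number of tokens of port $i$ spent so far in the period;
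- $g_i$ as the number of sentinels born in the period that are on duty and posted at $i$;
- $d_i'$ as the remaining *old* debt. It starts equal to $d_i$, decreases by one (if positive) when rule 2 fires at $i$, and is capped at $q_i$ after departures. Alarms do not affect it.

We always have $d_i'\le d_i\le q_i$, and $d_i'$ never increases. So while $d_i'>0$, no packet of port $i$ has passed rule 2 in this period.

We show that throughout the period
$$q_i-d_i'+g_i\le y_i.\tag{3}$$
Initially this is (2). An arrival at $i$ raises $y_i$ by one and the left side by at most one. It does not raise the left side at any other port. Creating sentinels and spending tokens change neither side. A departure phase lowers $y_i$ by at most one and leaves it nonnegative. For the left side there are three cases.

- If $q_i>d_i'$, it decreases by at least one.
- If $q_i=d_i'>0$, then $g_i=0$, and it stays zero.
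- If $q_i=0$, then every packet dropped earlier at $i$ had a value $\tau$ no later than the current slot. All sentinels posted at $i$ go off duty, and the left side becomes zero.

This proves (3).

When $p$ arrives, $d_i'=0$ for all $i$. Otherwise port $i$ would have accepted nothing during $H$ departure phases, and then $d_i'\le q_i=0$. By Claim 1, $\sum_ig_i$ equals the number of sentinels born in the period, which is also the number of tokens spent in it. The arrival of $p$ raises the right side of (3) but not the left side. Summing over ports and cancelling the spent tokens gives
$$\sum_i(o_i+f_i)\ge S+1=B+b.$$
Since $\sum_io_i\le B$, at least $b$ tokens are available. ∎

**Proof of Lemma 5.** We count the drops made by each rule.

*Rule 1.* Let $\Phi=\sum_i(q_i-o_i)^+$. It increases only when Sentinel accepts a packet that OPT drops, and then by at most one. A packet dropped by rule 1 is of one of three kinds:

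- OPT drops it too.
- OPT accepts it with $o_i<H$, in which case $\Phi$ decreases by one.
- OPT accepts it into a position above $H$.

The first two kinds number at most $\mathrm{OPT}(\sigma)$ together. Packets of the third kind that arrive within $H$ consecutive slots are in OPT's buffer simultaneously. So there are at most $B\lceil\Delta/H\rceil$ of them, and none if $H\ge B$.

*Rules 2 and 4.* An alarm drops one packet and adds at most $\min\{Nb,S\}$ debt. The total per alarm is at most $b\cdot\min\{N+1,2B/b\}$.

*Rule 3.* We bound the drops of the $b$ sentinels of one alarm in two ways. A reach is an integer and never exceeds $2H$.

First, each drop increases the reach $a$ by at least $\max\{1,\gamma a\}$. This multiplies $a+1/\gamma$ by at least $1+\gamma/2$. Since $\ln(1+\gamma/2)\ge\gamma/3$, one sentinel drops at most $3\gamma^{-1}\ln(1+2\gamma H)$ packets.

Second, at most $b/\gamma$ packets arrive in the first $\lfloor bH/B\rfloor$ slots of the sentinels' life. Each later drop sets a reach above $bH/B$, and each drop multiplies a positive reach by more than $1+\gamma$. Since $\ln(1+\gamma)\ge\gamma/2$, one sentinel makes at most $1+2\gamma^{-1}\ln(2B/b)$ later drops. The $b$ sentinels thus drop at most $b\gamma^{-1}(2+2\ln(2B/b))$ packets in all.

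Rule 3 therefore costs at most $b\lambda$ per alarm. Claim 2 completes the proof. ∎

### C.3 Combining the Components

In this section $M=B+\lfloor B/r\rfloor$, and tickets are issued by $\mathrm{Flush}(\lfloor B/r\rfloor)$. Define a multiset $Z$ of slots as follows. For each packet that OPT drops, include its arrival slot. Also include the slot in which its Flush phase ends, if that phase is completed. Then $|Z|\le2\,\mathrm{OPT}(\sigma)$.

**Claim 3.** *Suppose that, at some moment in slot $t$, there are $M+x$ distinct unexpired tickets that were issued in slots $u,\dots,t$, where $x\ge1$. Then $Z$ has at least $x$ elements in $[u,t]$.*

*Proof.* These tickets cannot all be reserved, so some phase has ended since the start of slot $u$. Let $\varphi$ be the first such phase. All the tickets were issued after $\varphi$ began.

Feed an unbounded switch with the arrivals from the start of $\varphi$ until now. Its queues are never shorter than those of Flush, and they shrink by at most one per slot. So for each of our tickets $(i,\tau)$, its queue $i$ now has length at least $\tau-t+1$. Its occupancy is therefore at least $M+x$.

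By (F2), OPT drops at least $x$ of these arrivals. Each of them either belongs to $\varphi$, which ends in $[u,t]$, or arrives in $[u,t]$. ∎

**Proof of Lemma 6.**

*Loss of $A$.* Consider $(\ast)$ with $K=1$, in a slot $t$. The $M$ tickets of pool $j$ and the $x$ missed tickets were all issued in $(t-rh_j,t]$. By Claim 3, this interval contains at least $x$ elements of $Z$. Each element of $Z$ is counted for at most $r+1$ windows of each class. Together with (1) and Lemma 1, this gives
$$A(\sigma)\le(r+1)\,\mathrm{OPT}(\sigma)+L(r+1)|Z|\le(2L+1)(r+1)\,\mathrm{OPT}(\sigma).\tag{4}$$
This bounds the loss of Prudence outside emergencies.

Outside emergencies, no queue of Prudence is longer than the same queue of $A$. Copying decisions preserves this property. It also holds at the end of an emergency, when Prudence's queue lengths are $(\bar q_i-H)^+$.

*Memory.* Fix an emergency and let $F(\ell)=\sum_i(\bar q_i-\ell)^+$. At its start, $\bar q_i$ is at most the number of tickets that $A$ holds for port $i$. Fewer than $h$ of these lie outside pools $1,\dots,L-1$. Fewer than $H$ lie outside pools $1,\dots,L-2$. Hence
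$$F(h)\le(L-1)M,\qquad F(H)\le(L-2)M.$$
The function $F$ is convex, so for $h\le\ell\le H$,
$$F(\ell)\le(L-1)M-M\,\frac{\ell-h}{H-h}\le(L-1)B+\frac{LB}{r}-\frac{B\ell}{H}.$$
In stage $k$ we have $\ell/H\ge4^{-k}\ge2L/r$. Therefore $F(\ell)\le(L-1)B-B/(2\cdot4^k)$.

The copy of Sentinel stores at most $B+b_k-1\le B+B/(2\cdot4^k)$ packets. So Prudence stores at most $F(\ell)+\sum_iz_i\le LB$.

*Number of emergencies.* When an emergency starts in slot $t_0$, $A$ holds at least $LB$ tickets. The number outside pools $1,\dots,L-2$ is at least
$$LB-(L-2)M\ge M+B-(L-1)B/r\ge M+B/2.$$
These tickets were issued in $(t_0-H,t_0]$. By Claim 3, this interval contains at least $B/2$ elements of $Z$. The intervals of different emergencies are disjoint. So there are at most $4\,\mathrm{OPT}(\sigma)/B$ emergencies.

*Loss in an emergency.* We have $Nh=rNh_L\le r(M+N)\le3rB$. There are three sources of loss.

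1. *Arrivals not shown to any copy.* The initial pause has fewer than $8Lh$ slots. The pauses at the ends of the stages have $\sum_kH_k\le h$ slots. Together they cost $O(LrB)$.

2. *Packets that a copy accepts and Prudence drops.* Each lowers $\sum_i(q_i-z_i)$ by one, where $q_i$ is Prudence's queue length. This sum starts at $LB$, never increases, and stays nonnegative. The cost is at most $LB$.

3. *Packets that a copy drops.* Let $\sigma_k$ be the input of the copy in stage $k$, and apply Lemma 5. We have $\gamma^{-1}\le3r/2^k$ and $2B/b_k\le4^{k+1}\le r$. Thus $\lambda=O(r(k+1)/2^k)=O(r)$. The stage has $3H/4^k$ slots, so $C\le3rB/2^k$. Summed over the stages, the cost is $O(rB)+O(r)\sum_k\mathrm{OPT}(\sigma_k)$.

The sequences $\sigma_k$ of all emergencies are disjoint. By (F1) and the bound on their number, the emergencies cost $O(Lr)\,\mathrm{OPT}(\sigma)$ in total. Adding (4) and using $r=O(L+N^{1/L})$ proves the lemma. ∎

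**Proof of Theorem 1.** For $s=1$, Lemma 5 gives the ratio $N+2+3N\ln(1+2B/N)$. Lemma 3 matches it.

For $1<s<2$, Lemma 5 gives the ratio $3N+2+2N\ln(2/(s-1))$. For $s\ge2$, use Lemma 6. For the lower bound at any $s>1$, apply Lemma 2 with
$$W=0,\qquad L=\lfloor s\rfloor,\qquad\alpha=\frac15\Big(1-\frac{s}{L+1}\Big),\qquad r=\big\lfloor(\alpha N/2)^{1/L}\big\rfloor.$$
Bounded values of $N$ are covered by $\rho(s)\ge1$. ∎

**Proof of Theorem 2.** For ratio $1+\varepsilon$, apply Lemma 4 to $P=\mathrm{Flush}(\lceil3/\varepsilon\rceil B)$ with $r=2$, $L=\lceil\log_2N\rceil$ and $K=\lceil9/\varepsilon\rceil$. The ratio is at most $(1+\varepsilon/3)^2\le1+\varepsilon$, and the memory is $O(\varepsilon^{-2}B\log N)$. With $\varepsilon=1$, this also covers $2\le c<8$.

For $c\ge8$, take $P=\mathrm{Flush}(B)$, $K=1$, $r=\lfloor c/2\rfloor-2$ and $L=\lceil\log_rN\rceil$. The ratio is at most $2(r+2)\le c$, and the memory is at most $2(L+1)B$.

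Conversely, suppose that buffer $sB$ admits ratio $c$. Then $s\ge1$, since otherwise the algorithm loses arbitrarily many packets on feasible inputs. Apply Lemma 2 with $W=0$, $\alpha=1/10$ and $L=2\lceil s\rceil-1$. It gives $\lfloor(N/20)^{1/L}\rfloor\le200(c+1)$. Hence $N\le(200c+201)^{2\lceil s\rceil}$, and $s=\Omega(\log N/\log c)$. ∎

## D Buffer Sharing with Predictions and Lookahead

**Proof of Theorem 3.** Let TP be the number of true positives.

*Part 1.* Drop every packet that is predicted to be lost, and run Prudence on the remaining sequence $\sigma'$. Deleting the false negatives from $\sigma'$ leaves only packets that $R$ transmits. By (F1), $\mathrm{OPT}(\sigma')\le\mathrm{FN}$. The loss is therefore at most $\mathrm{TP}+\mathrm{FP}+c\cdot\mathrm{FN}$, and $\mathrm{TP}\le R(\sigma)$.

*Part 2.* Let $\sigma_{\le n}$ consist of the first $n$ packets. Obey a drop prediction for packet $n$ if and only if fewer than $\mathrm{OPT}(\sigma_{\le n})+B$ drop predictions have been obeyed so far. This test depends only on past arrivals. Pass all other packets to Prudence, and call that sequence $\sigma'$.

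At most $\mathrm{OPT}(\sigma)+B$ predictions are obeyed, and $\mathrm{OPT}(\sigma')\le\mathrm{OPT}(\sigma)$. This proves the second bound.

For the first bound, we claim that an optimal solution for $\sigma$ drops at most $\mathrm{OPT}(\sigma_{\le n})+B$ of the first $n$ packets. Otherwise, replace its decisions on these packets by an optimal solution for $\sigma_{\le n}$. Also drop the at most $B$ packets that this replacement still stores after packet $n$. The buffer is then empty at that moment, so the later decisions remain feasible. The total loss has decreased, a contradiction.

Suppose that $x\ge1$ drop predictions are ignored, the last one at packet $n$. By the claim, the number of predictions obeyed up to packet $n$ is at least the number of true positives up to packet $n$. Hence $x\le\mathrm{FP}$, which also holds if $x=0$. As in part 1, $\mathrm{OPT}(\sigma')\le\mathrm{FN}+x$. Since $c\ge1$, the loss is at most
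$$(\mathrm{TP}+\mathrm{FP}-x)+c(\mathrm{FN}+x)\le\mathrm{OPT}(\sigma)+c(\mathrm{FP}+\mathrm{FN}).$$

*Part 3.* Use the oracle that never predicts a drop. Then $\mathrm{FP}=0$ and $\mathrm{FN}=\mathrm{OPT}(\sigma)$. Either bound now describes an algorithm without predictions whose loss ratio is $c+1$. ∎

**Proof of Theorem 4.** For the lower bounds, take $L$ and $\alpha$ as in the proof of Theorem 1. Apply Lemma 2 with the largest admissible $r$, or use the trivial bound 1 if there is none. For $1<s<2$ we have $L=1$ and $\alpha=(2-s)/10$, and the condition on $W$ reads $W\le\alpha B$.

Theorem 1 gives the upper bound $O(N^{1/L})$. For the other upper bound, let $s>2$ be a non-integer and set
$$b=\lfloor(s/L-1)B\rfloor,\qquad M=B+b,\qquad r=\max\big\{2,\lceil(M/W)^{1/(L-1)}\rceil\big\}.$$
Run $\mathrm{Pools}(\mathrm{Flush}(b),L-1,r,1)$ with one change. A short issue now has length at most $M/r^{L-1}\le W$. By simulating Flush on the visible arrivals, we can therefore tell whether Flush will transmit that packet. We apply rule 2 only if it will, and drop the packet otherwise.

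Tickets held through short issues now stay reserved until they expire, so there are at most $M$ of them. The memory is at most $(L-1)M+M\le sB$.

The last issue of a missed ticket still cannot be short, so the loss analysis of Lemma 4 is unchanged. With Lemma 1, the ratio is at most
$$(r+2)\Big(1+\frac{L}{s-L}\Big)=O\big(1+(B/W)^{1/(L-1)}\big).\qquad∎$$
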